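# A Short Convergence Proof for a Recursive Trust-Region Method with a Corrected Recursion Test

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

After discretization, contact problems in non-linear elasticity and many other variational problems take the form

$$u\in\mathcal B:\quad J(u)=\min! \tag{M}$$

Here $\mathcal B=\{v\in\mathbb R^n\mid \underline\varphi\le v\le\overline\varphi\}$ is a bounded box, and $J:\mathbb R^n\to\mathbb R$ is differentiable but need not be convex.

Recursive trust-region methods compute some of their corrections on coarser discretizations. They were introduced in [8] and extended to bound constraints in [7]. Groß and Krause [9] proposed a V-cycle version of the RMTR$_\infty$ algorithm of [7]. Their main result, Theorem 2 of [9], asserts that the scaled gradient tends to zero along all fine level iterates, for objectives that are only continuously differentiable. The proof obtains a lower limit by contradiction and passes to the full limit by a second argument. It imports the Cauchy estimate from [4], and both the analysis of recursive corrections and the second argument from [10]. Among later treatments, [3] simplifies the unconstrained theory by replacing trust regions with regularization, and [2] covers non-smooth composite objectives. Both assume Lipschitz continuous derivatives of the smooth terms.

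In the present work, we give a self-contained proof that rests on two observations. First, in a coarse cycle only the steps up to the first accepted one need to be examined, and they all start at the same point. A short induction then shows that recursive steps behave like ordinary ones. Second, late in the iteration no step is rejected while the scaled gradient is at least $\varepsilon$. The full limit then follows from a geometric series. We need no preliminary result on the lower limit and no case distinction on the number of successful steps. We also drop the assumptions of [9] on bounded gradients, compact coarse level sets and the norms of the scaling matrices.

One correction is unavoidable, because **the theorem of [9] is false as printed**, as Section 4 shows. Its recursion test restricts the scaled gradient, whereas it has to scale the restricted gradient. With this correction, and with three conventions that [9] uses tacitly, we prove the theorem for any number of levels and any positive number of smoothing steps, under continuous differentiability alone. Remark 1 shows that the same proof also covers every run with the printed test for which the conclusion is true.

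Several ingredients are known. The Cauchy estimate, which we reprove, is due to Coleman and Li [4]. Bounding the coarse decrease by that of a first successful step goes back to [8], cf. also [10]. Comparing an iterate with the next nearly critical one is a classical device of Thomas, cf. [5, Section 6.4]. For single-level proofs that bypass the lower limit, see [12] and also [1].

## 2 The Multilevel Setting

The levels are spaces $\mathbb R^{n_0},\dots,\mathbb R^{n_j}=\mathbb R^n$ carrying fixed functions $J_k:\mathbb R^{n_k}\to\mathbb R$, with $J_j=J$. They are linked by injective linear interpolations $I_{k-1}:\mathbb R^{n_{k-1}}\to\mathbb R^{n_k}$, restrictions $R_k=I_{k-1}^T$ and linear maps $P_k:\mathbb R^{n_k}\to\mathbb R^{n_{k-1}}$.

On level $k$, the method reduces a function $H_k$ over a box $\mathcal B_k=[\underline\varphi_k,\overline\varphi_k]$. On the finest level, $H_j=J$ and $\mathcal B_j=\mathcal B$. A recursion from $u\in\mathcal B_k$ uses the model (cf. [8, 13])

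$$H_{k-1}(v)=J_{k-1}(v)+\langle R_k\nabla H_k(u)-\nabla J_{k-1}(P_ku),\,v-P_ku\rangle. \tag{1}$$

Thus $H_{k-1}-J_{k-1}$ is affine, and $\nabla H_{k-1}(P_ku)=R_k\nabla H_k(u)$.

The coarse obstacles in [9] are those of [6]. We need only their admissibility:

$$P_ku\in\mathcal B_{k-1},\qquad u+I_{k-1}(\mathcal B_{k-1}-P_ku)\subset\mathcal B_k. \tag{2}$$

Since $\mathcal B$ is bounded and the interpolations are injective, (2) gives a common bound $M>0$ for the Euclidean diameters of all boxes that occur.

For $u\in\mathcal B_k$ and $g=\nabla H_k(u)$, criticality is measured as in [4] by $\chi=\|Dg\|_2$, where $D$ is diagonal with

$$D_{ll}=\begin{cases}(\overline\varphi_k-u)_l&\text{if }g_l<0,\\ (u-\underline\varphi_k)_l&\text{if }g_l\ge0.\end{cases}$$

We have $\|D\|_2\le M$, and $\chi=0$ exactly at first-order critical points. On the finest level we write $\chi(u)$. This function is continuous wherever $\nabla J$ is, because

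$$(Dg)_l=(u-\underline\varphi)_l\max\{g_l,0\}+(\overline\varphi-u)_l\min\{g_l,0\}.$$

## 3 Recursive Trust-Region Methods

A *step* on level $k$ starts from a point $u\in\mathcal B_k$ and a radius $\Delta>0$. The quantities $g$, $D$ and $\chi$ refer to this point. The step produces a correction $s$ and a predicted reduction in one of two ways.

- A *smoothing step* uses the model $\psi(s)=\langle g,s\rangle+\frac12\langle Bs,s\rangle$ with a symmetric matrix $B$. It chooses $s$ such that
$$\|s\|_\infty\le\Delta,\qquad u+s\in\mathcal B_k, \tag{3}$$
and sets $\mathrm{pred}=-\psi(s)$.
- A *recursive step* sets up (1) and (2) and runs one V-cycle on level $k-1$ from the point $P_ku$ with radius $\Delta$. If this cycle ends at $P_ku+w$, then
$$s=I_{k-1}w,\qquad \mathrm{pred}=H_{k-1}(P_ku)-H_{k-1}(P_ku+w).$$

Put $\mathrm{ared}=H_k(u)-H_k(u+s)$, and fix $0<\eta_1<1$ and $0<\gamma_1<1<\gamma_2\le\gamma_3$. The step is *accepted* if $\mathrm{pred}>0$ and $\mathrm{ared}\ge\eta_1\mathrm{pred}$. The next step then starts from $u+s$ with a radius in $[\gamma_2\Delta,\gamma_3\Delta]$. Otherwise the step is *rejected*, and the next one starts from $u$ with a radius in $[\gamma_1\Delta,\Delta)$. In particular, $H_k$ never increases during a cycle. An unending run of rejections is understood to drive the radius to zero.

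> **V-cycle on level $k$**
>
> 1. Take $m_1$ smoothing steps.
> 2. If $k>0$ and the recursion test permits it, take one recursive step.
> 3. Take $m_2$ smoothing steps.
>
> **RMTR$_\infty$** repeats the V-cycle on level $j$, starting from $u_0\in\mathcal B$ and $\Delta_0>0$.

A cycle has at most $N=m_1+m_2+1$ steps on its own level.

The three conventions mentioned in the introduction are $R_k=I_{k-1}^T$, $\eta_1<1$ and the decay of the radius under unending rejections. The proof in [9] relies on them, respectively, to make $\mathrm{ared}/\mathrm{pred}$ tend to one for recursive steps, to infer acceptance from this, and to show $\Delta\to0$. They are explicit in the later description [11].

### 3.1 Convergence to First-Order Critical Points

Let $K_j=\{u\in\mathcal B\mid J(u)\le J(u_0)\}$ and $K_{k-1}=P_kK_k$. We make the following assumptions.

**(A1)** The set $K_j$ is compact. Hence so is every $K_k$.

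**(A2)** Each $J_k$ is continuously differentiable in a neighbourhood of $K_k$. The gradients that the algorithm evaluates exist.

**(A3)** All matrices employed satisfy $\|B\|_2\le c_B$ for some $c_B>0$.

These are part of the assumptions with the same names in [9]. There, $H_k$ is continuously differentiable on the level set of any initial iterate. Such an iterate lies in its own level set and $H_k-J_k$ is affine, which gives (A2).

As in [9], every smoothing step has to achieve a fixed fraction $\beta_1>0$ of the Cauchy decrease:

$$\psi(s)\le\beta_1\min\{\psi(d)\mid d=-tD^2g,\ t\ge0,\ d\text{ satisfies (3)}\}. \tag{CC}$$

Finally, fix $\kappa_g>0$ and let $D'$ be the coarse scaling matrix at $P_ku$. A recursive step is taken only if

$$\|D'R_kg\|_2\ge\kappa_g\|Dg\|_2. \tag{AC$'$}$$

The left-hand side is the value of $\chi$ at the start of the coarse cycle, so this is the type of test used in [2, 7]. The test (AC) printed in [9] has $\|R_kDg\|_2$ in its place.

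**Lemma 1.** *Let* (A1)–(A3) *hold. There is a constant $C$ such that every step satisfies $\|s\|_2\le C\Delta$. Moreover, $\mathrm{ared}-\mathrm{pred}=o(\Delta)$ as $\Delta\to0$, uniformly over all steps on level $k$ that start in $K_k$.*

*Proof.* For smoothing steps the bound follows from (3). In a recursive step, $w$ is a sum of at most $N$ corrections on level $k-1$ with radii at most $\gamma_3^N\Delta$. By induction on $k$, both $w$ and $s$ are bounded by a constant times $\Delta$.

Since $\nabla J_k$ is uniformly continuous near $K_k$, the mean value theorem gives

$$H_k(u)-H_k(u+s)=-\langle\nabla H_k(u),s\rangle+o(\|s\|_2) \tag{4}$$

uniformly in $u\in K_k$. The remainder does not depend on the affine function $H_k-J_k$. Hence $\mathrm{ared}=-\langle g,s\rangle+o(\Delta)$.

The same expansion holds for $\mathrm{pred}$. For a smoothing step it follows from (A3). For a recursive step it follows from (4) on level $k-1$ at $P_ku\in K_{k-1}$, because $\langle R_kg,w\rangle=\langle g,s\rangle$. □

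**Lemma 2.** *Let* (A1)–(A3), (CC) *and* (AC′) *hold, and let $m_1+m_2\ge1$. For every $k$ and $\varepsilon>0$ there are $c,\delta>0$ such that each step on level $k$ with $u\in K_k$ and $\chi\ge\varepsilon$ has the following properties.*

(a) *If it is accepted, then $\mathrm{ared}\ge c\min\{\Delta,1\}$.*

(b) *If $\Delta\le\delta$, then it is accepted.*

*Proof.* It suffices to find $c',\delta'>0$ such that

$$\mathrm{pred}\ge c'\min\{\Delta,1\}\quad\text{whenever the step is accepted or }\Delta\le\delta'. \tag{5}$$

Indeed, (a) then holds with $c=\eta_1c'$. For small $\Delta$, Lemma 1 gives $\mathrm{ared}-\eta_1\mathrm{pred}\ge(1-\eta_1)c'\Delta-o(\Delta)>0$, which is (b).

For a smoothing step, put

$$d=-\frac{\tau}{\chi}D^2g,\qquad \tau=\min\Big\{1,\ \frac{\Delta}{M},\ \frac{\varepsilon}{c_BM^2}\Big\}.$$

Then $\|d\|_2\le M\tau\le\Delta$. Each component satisfies $|d_l|\le D_{ll}$ and points towards the obstacle at distance $D_{ll}$. So $d$ satisfies (3), and

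$$\psi(d)\le-\tau\chi+\tfrac12c_BM^2\tau^2\le-\tfrac12\varepsilon\tau.$$

Now (CC) gives (5). In particular, the lemma holds on level $0$.

For a recursive step, let $\tilde c$ and $\delta'$ be the constants given by induction for level $k-1$ and $\kappa_g\varepsilon$. Up to and including the first accepted one, the steps of the coarse cycle start at $P_ku\in K_{k-1}$. By (AC′), the induction hypothesis applies to them.

In both cases of (5), some coarse step is accepted. If the recursive step is accepted, this is because $\mathrm{pred}>0$. If $\Delta\le\delta'$, it follows from (b) for the first coarse step. The first accepted coarse step has radius at least $\gamma_1^N\Delta$, and later steps do not increase $H_{k-1}$. Thus (a) gives $\mathrm{pred}\ge\tilde c\,\gamma_1^N\min\{\Delta,1\}$. □

We number the steps on the finest level consecutively through all cycles, and write $u_t$ and $\Delta_t$ for the point and radius of step $t$. The numbers $\chi(u_t)$ are the norms $\|\widehat g^{\,\nu}_{j,i}\|_2$ of [9].

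**Theorem 1.** *Let* (A1)–(A3), (CC) *and* (AC′) *hold, and let $m_1+m_2\ge1$. Then every run of the algorithm above satisfies $\lim_{t\to\infty}\chi(u_t)=0$.*

*Proof.* The iterates stay in the compact set $K_j$, so the non-increasing sequence $J(u_t)$ converges. Fix $\varepsilon>0$ and apply Lemma 2 on level $j$. Since $J(u_t)-J(u_{t+1})\to0$, part (a) shows that

$$r_T=\sup\{\Delta_t\mid t\ge T,\ \chi(u_t)\ge\varepsilon,\ \text{step }t\text{ is accepted}\}$$

tends to zero as $T\to\infty$, where $\sup\emptyset=0$. Consider any $T$ with $r_T<\gamma_1\delta$.

*Every step $t\ge T$ with $\chi(u_t)\ge\varepsilon$ is accepted.* Otherwise $\Delta_t>\delta$ by (b), so step $t+1$ starts at the same point with $\Delta_{t+1}>\gamma_1\delta>r_T$. By the definition of $r_T$, it is rejected too. Repeating this gives an unending run of rejections with radii above $\delta$, which is impossible.

From step $T$ on, and for as long as $\chi(u_t)\ge\varepsilon$, the radius therefore grows by a factor of at least $\gamma_2$ per step without exceeding $r_T$. Hence there is a first $T'\ge T$ with $\chi(u_{T'})<\varepsilon$, and Lemma 1 gives

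$$\|u_{T'}-u_T\|_2\le C\sum_{T\le t<T'}\Delta_t\le C\,r_T\sum_{i\ge0}\gamma_2^{-i}.$$

The right-hand side tends to zero as $T\to\infty$. Since $\chi$ is uniformly continuous on $K_j$, we obtain $\limsup_{T\to\infty}\chi(u_T)\le\varepsilon$. As $\varepsilon$ was arbitrary, the theorem follows. □

*Remark 1.* The same proof identifies the convergent runs under any recursion test, including the printed one. Keep all hypotheses except (AC′). For a smoothing step, put $\underline\chi=\chi$. For a recursive step, let $\underline\chi$ be the minimum of $\chi$ and the values $\underline\chi$ of its coarse steps up to and including the first accepted one (all of them if none is accepted).

With $\underline\chi\ge\varepsilon$ in place of $\chi\ge\varepsilon$, Lemma 2 needs no test, because the coarse steps used in the induction inherit this bound. The proof of Theorem 1 therefore applies whenever, for each $\varepsilon>0$, there is an $\varepsilon'>0$ such that all sufficiently late fine steps with $\chi\ge\varepsilon$ have $\underline\chi\ge\varepsilon'$. Conversely, this condition holds vacuously if $\chi(u_t)\to0$.

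## 4 A Two-Level Example

In this section, we show that the test printed in [9],

$$\|R_kDg\|_2\ge\kappa_g\|Dg\|_2,\qquad \varepsilon_\varphi\ge\|D\|_\infty\ge\kappa_\varphi>0, \tag{AC}$$

cannot replace (AC′). Take $j=1$, $\mathcal B=[-2,4]^2$ and

$$J(x)=x_1-x_2,\qquad J_0(y)=-y^2,\qquad I_0y=(y,y),\qquad R_1=I_0^T,\qquad P_1x=\tfrac12(x_1+x_2).$$

Let $m_1=1$, $m_2=0$ and $\eta_1=\frac12$. The radius is doubled after an acceptance and divided by four after a rejection. Smoothing steps use the exact Hessian and minimize $\psi$ exactly subject to (3). We start from $u_0=0$ and $\Delta_0=\frac12$.

At a point $(-a,a)$ with $0\le a\le1$, we have $g=(1,-1)$ and $Dg=(2-a,\,a-4)$. Thus $|R_1Dg|=2$ and $\|Dg\|_2<5$, so the first part of (AC) holds with $\kappa_g=\frac25$. However, $R_1g=0$. The coarse cycle starts at $0$ with $H_0(y)=-y^2$, and the obstacles of [6] give $\mathcal B_0=[a-2,\,4-a]$.

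We claim that cycle $\nu=0,1,\dots$ begins at $(-a,a)$ with $a=1-2^{-\nu}$ and $\Delta=2^{-\nu-1}$. This holds for $\nu=0$, and such a cycle proceeds as follows.

1. The smoothing correction $(-\Delta,\Delta)$ is accepted. Afterwards $a=1-2^{-\nu-1}$ and the radius is $2^{-\nu}$.
2. On the coarse level, $w=2^{-\nu}$ is an exact minimizer of the subproblem and is accepted.
3. The recursive step has $\mathrm{pred}=4^{-\nu}$ and $\mathrm{ared}=0$. It is rejected, and the radius becomes $2^{-\nu-2}$.

This proves the claim by induction.

All functions are polynomials and all boxes lie in a fixed bounded set, so (A1)–(A3) hold in the form stated in [9]. Every smoothing step is an exact minimizer with $\psi(s)<0$, so (CC) holds strictly with $\beta_1=\frac12$. Also, $1\le\|D\|_\infty\le4$ at all iterates on both levels.

Nevertheless, the iterates converge to $(-1,1)$, where $\chi=\sqrt{10}$. With the printed test, both Theorem 1 and Theorem 2 of [9] therefore fail. The test (AC′) skips all of these recursions.
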